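# Nearly Tight Regret Bounds for Risk-Aware Multi-Agent Bandits with Summed Revenue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the risk-aware multi-agent bandit model of Shao, Ye and Lui, a platform pays $N$ agents to pull $K$ Gaussian arms with unknown capacities. We study the scenario in which the arms are independent and the platform sees only its total revenue, whose mean-variance over $T$ time slots it maximizes. Their regret bound has one term for each of exponentially many allocations of agents. We determine how far it can be improved, assuming bounded parameters, a fixed positive risk tolerance, a known horizon and $K\ge3$.

For $K\ge2N$ and every $T$ above a constant, the minimax regret is, up to logarithmic factors,
$$\min\{NT,\;N^{3/2}\sqrt{KT}+NK^{1/3}T^{2/3}\}.$$
For every $N$ and polynomially long horizons, it is $\tilde\Theta((N^2K\min\{N,K\})^{1/3}T^{2/3})$. Among instances with gap $\Delta$, the optimal worst-case regret is $\Theta(N^2K\Delta^{-2}\log T)$, once $\Delta$ is below a small multiple of $1/N$ and $T$ is large. Our main algorithm learns the mean revenue of a good allocation before it learns the allocation, and then explores without leaving that revenue level.

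**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Regret bounds.

**KEYWORDS:** Mean-variance bandits, multi-agent systems, aggregate feedback, lower bounds

## 1 INTRODUCTION

### 1.1 Motivations

A platform that distributes tasks among agents often cares about the stability of its revenue as well as its size. Shao, Ye and Lui [1] model this with risk-aware multi-agent multi-armed bandits (MAMAB). In Section 7 of their paper, the platform observes only the revenue summed over all arms, and is penalized for the empirical variance of this sum over time. Their algorithm treats every allocation of agents as a separate arm, so its $O(\log T)$ bound [1, Theorem 2] is a sum over all suboptimal allocations. No lower bound is given.

This scenario contains a conflict that a single agent never faces. To measure one arm accurately, the platform can leave all other arms empty. Its revenue may then drop by order $N$, which adds order $N^2$ to the variance penalty. If it keeps all agents working, the other arms mask the one it wants to measure.

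Moreover, the penalty is centered at the average revenue over the whole horizon. An early experiment is cheap only if its revenue resembles that of the allocation the platform will eventually choose, and that allocation is still unknown. In this paper, we quantify the cost of this conflict.

### 1.2 Contributions

All results concern the model of Section 3: $K\ge3$ independent Gaussian arms with bounded parameters, and a known horizon. Constants depend on the risk tolerance $\rho>0$. Let $L=\min\{N,K\}$.

- *Regret lower bounds:* For $K\ge2N$ and $T$ above a constant, every policy has worst-case regret $\Omega(\min\{NT,N^{3/2}\sqrt{KT}+NK^{1/3}T^{2/3}\})$. For any $N$, the regret is $\Omega((N^2KL)^{1/3}T^{2/3})$ once $T$ also exceeds $N^2K/L^2$. Both bounds hold even with known capacities.
- *Payment algorithm with nearly minimax regret:* With unknown capacities and VIP restrictions, we achieve regret $\tilde O(N^{3/2}\sqrt{KT}+(N^2KL)^{1/3}T^{2/3})$. This matches the lower bounds up to a factor $\log^3(NKT)$ when $K\ge2N$ or $T\ge N^5K/L^2$.
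- *Payment algorithm with optimal regret for small gaps:* A polynomial-time algorithm has regret $O(N^2K(\Delta^{-2}+N/\Delta)\log(NKT))$ without knowing the gap $\Delta$. For $\Delta$ below a small multiple of $1/N$ and large $T$, this is optimal up to a constant over instances with that gap.

## 2 RELATED WORK

Three lines of work are relevant: (1) mean-variance bandits; (2) arms with capacities; (3) estimating a value without finding its optimizer.

Sani *et al.* [2] introduced mean-variance bandits and proved an $O(KT^{2/3})$ bound. Vakili and Zhao [3] proved $\Omega(\log T)$ and $\Omega(T^{2/3})$ lower bounds for one agent. We also use their device of nearly tied arms with different means.

The closest work besides [1] is by Ji *et al.* [4]. They obtain regret $\tilde O(dT^{2/3})$, and an instance-dependent $O(d^3\log d\log^3T)$, when means and variances are linear in $d$ features. With known capacities, our model has this form with $d=2K$. However, those rates treat the ranges of the means and variances as constants, whereas here they grow with $N$, and they are shown to be nearly tight only in $T$. Our last stage uses design-based elimination as in [4, 5], with an added test on the revenue level.

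Wang *et al.* [6] estimate a capacity from the ratio of saturated to per-agent utility, and [1] does the same. We use this ratio too, but show that a risk-averse platform need not identify capacities exactly.

Kong *et al.* [7] showed that an optimal value can be cheaper to learn than an optimal policy. Wang *et al.* [8] estimate functionals of a population of arms by adaptive sampling. Our level estimator builds on randomized multilevel Monte Carlo [9, 10] and the standard median trick. The new ingredients are its variance bound and its use to choose where to explore.

## 3 SYSTEM MODEL

### 3.1 Arms and agents

There are $K\ge3$ arms, $N$ agents and a known horizon $T\ge3$. Arm $k$ has per-agent utility $X_{t,k}\sim\mathcal N(\mu_k,\sigma_k^2)$, independent across arms and slots. The mean $\mu_k\in[0,1]$, the deviation $\sigma_k\in(0,1]$ and the integer capacity $m_k\ge1$ are unknown. The pulling cost $c_k\in(0,1]$ is known. Let $a_k=\mu_k-c_k$ be the net mean.

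A known set $\mathcal K^H$ of arms is reserved for $N^H\ge1$ VIP agents. The possible allocations are therefore
$$\mathcal A=\Big\{n\in\mathbb Z_{\ge0}^K:\ \sum_kn_k\le N,\ \sum_{k\in\mathcal K^H}n_k\le N^H\Big\}.$$
Without loss of generality, $m_k$ is at most the number of agents eligible for arm $k$.

The agents on arm $k$ share its payment $r_k$ equally. The payments $r_k=c_kn_k$ make $n$ a Nash equilibrium, and as in [1] we assume that the agents play it. Our algorithms use only these payments. The lower bounds and the benchmark allow any $n\in\mathcal A$ with any square-integrable payments $r_k\ge c_kn_k$, which covers every pure equilibrium.

### 3.2 Platform's risk-aware problem

In slot $t$ the platform observes only
$$V_t=\sum_k\big(\min\{n_{t,k},m_k\}X_{t,k}-r_{t,k}\big).$$
A policy $\pi$, possibly randomized, has value and regret
$$\mathrm{MV}(\pi)=\mathbb E\sum_{t=1}^T\big(\rho V_t-(V_t-\bar V)^2\big),\qquad \mathrm{Reg}=\sup_{\pi'}\mathrm{MV}(\pi')-\mathrm{MV}(\pi).$$
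A bar denotes the average over all $T$ slots. The benchmark $\pi'$ is adaptive and knows all parameters. These are equations (10) and (11) of [1].

For $n\in\mathcal A$ with $n\le m$, define its *level* and its *value* by
$$z(n)=\sum_ka_kn_k,\qquad \eta(n)=\rho z(n)-\sum_k\sigma_k^2n_k^2.$$
Let $n^*$ maximize $\eta$, with value $\eta^*$. The *gap* of the instance is the difference between $\eta^*$ and the value of the second-best such allocation.

Let $z_t$ and $v_t$ be the mean and variance of $V_t$ given the past and the current action. Put $g_t=\eta^*-\rho z_t+v_t$. Overfilling and overpaying only lower $z_t$, so $g_t\ge0$. Define the *loss*
$$\mathcal L=\sum_tg_t+\sum_t(z_t-\bar z)^2.$$

**Proposition 1.** *Let $v_{\max}\le N^2$ be the largest revenue variance of any allocation. Every policy satisfies*
$$\tfrac12\mathbb E\mathcal L-2v_{\max}(1+\log T)\le\mathrm{Reg}\le2\mathbb E\mathcal L+3v_{\max}(1+\log T).$$

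*Remark:* Proofs are collected in the appendix. We write $L=\min\{N,K\}$ and $\iota=\log(NKT)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\rho$. The constants $C_0,\dots,C_4$ also depend only on $\rho$, and are chosen sufficiently large in this order.

## 4 REGRET LOWER BOUNDS

### 4.1 Hard instances

The hard instances have no VIP arms, and all costs equal $1/2$. Let $a=\min\{1,1/\rho\}/8$, $\theta=\rho a$ and $0<\Delta\le\theta/2$. Choose positive integers $B\le N$ and $q$ with $1+B+qB\le K$. Table 1 defines instance $P_0$. If $B=N$, the base arm is replaced by another challenger.

**Table 1: Instance $P_0$**

| Arms | Capacity | Net mean | Variance | Marginal value of an agent |
|---|---|---|---|---|
| One base arm | $N-B$ | $4a$ | $\theta/N$ | more than $2\theta$ |
| $B$ incumbents | 1 | $4a$ | $3\theta-\Delta$ | $\theta+\Delta$ |
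| Challengers (all other arms) | 1 | $3a$ | $2\theta$ | $\theta$ |

Fix $q$ disjoint blocks of $B$ challengers. Instance $P_l$ lowers each variance in block $l$ by $2\Delta$, so that this block should replace the incumbents.

An action whose mean revenue is $d$ below the optimal level of $P_0$ gives only $O(\Delta^2d^2/N^2)$ information about all blocks together. Information must therefore be bought with the very quantity that the platform penalizes.

### 4.2 Worst-case and gap-dependent bounds

**Theorem 1.** *There is $T_0=T_0(\rho)$ such that the following holds for every policy and every $T\ge T_0$.*

*(i) If $K\ge2N$, some instance with unit capacities has*
$$\mathrm{Reg}\gtrsim\min\{NT,\ N^{3/2}\sqrt{KT}+NK^{1/3}T^{2/3}\}.$$

*(ii) For any $N$, if $T\ge N^2K/L^2$, some instance has $\mathrm{Reg}\gtrsim(N^2KL)^{1/3}T^{2/3}$.*

**Theorem 2.** *There is $\Delta_0=\Delta_0(\rho)>0$ with the following property. If $0<\Delta\le\Delta_0$ and $T$ is large enough in terms of $N,K,\Delta,\rho$, then every policy has $\mathrm{Reg}\gtrsim N^2K\Delta^{-2}\log T$ on some instance with gap $\Delta$.*

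*Remark:* Both theorems remain true if the platform is told all means and capacities.

## 5 UNKNOWN CAPACITIES: GAP-DEPENDENT REGRET

### 5.1 Notations and calculations

A *probe* is a slot in which only one arm is used. Given $\delta\in(0,1/2]$, let $s=\lceil C_0\iota/\delta^2\rceil$. The procedure $\mathrm{Cap}(\delta)$ does the following for each arm $k$.

1. Probe it $s$ times with one agent. Record the sample mean $\hat\mu_k$ and sample variance $\hat v_k$ of the utility, and put $\tau_k=\sqrt{2\hat v_k}$.
2. Probe it $s$ times with all eligible agents, and record the mean utility $\hat U_k$.
3. Set
$$b_k=\max\Big\{1,\ \min\Big\{\Big\lceil\frac{\hat U_k}{\hat\mu_k+2\delta\tau_k}\Big\rceil,\Big\lfloor\frac{4\rho}{\tau_k^2}\Big\rfloor\Big\}\Big\}.$$

It returns $\mathcal B=\{n\in\mathcal A:n\le b\}$. Below, $\wedge$ is the coordinatewise minimum.

**Proposition 2.** *With probability at least $1-T^{-2}$, every arm satisfies $\sigma_k\le\tau_k\le2\sigma_k$, $b_k\le m_k$, $b_k\sigma_k^2\lesssim1$ and*
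$$\rho a_k(n_k^*-b_k)_+\le36\rho^2\delta^2n_k^*.$$
*In particular, $\eta(n^*\wedge b)\ge\eta^*-36\rho^2N\delta^2$.*

*Remark:* The error is quadratic in $\delta$ and has no factor $m_k^2/\mu_k^2$, unlike the capacity term in [1]. A capacity is hard to estimate only on a noisy arm, and a risk-averse platform sends few agents there.

### 5.2 Algorithm design

Two allocations are *neighbors* if they differ by adding, removing or moving one agent. Both of our algorithms halt at time $T$. If a step is undefined, which happens only on the failure events of the analysis, the platform idles from then on.

> **Algorithm 1: Probe and certify.** For $\delta=1/2,1/4,\dots$:
> 1. Run $\mathrm{Cap}(\delta)$ with fresh samples.
> 2. Find greedily a maximizer $\hat n$ over $\mathcal B$ of $\hat\eta(n)=\sum_k(\rho(\hat\mu_k-c_k)n_k-\hat v_kn_k^2)$.
> 3. If $\hat\eta(\hat n)-\hat\eta(n)>C_1(\delta+N\delta^2)$ for every neighbor $n\in\mathcal B$ of $\hat n$, play $\hat n$ until time $T$.

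### 5.3 Regret upper bound

**Theorem 3.** *On every instance with gap $\Delta>0$, Algorithm 1 has*
$$\mathrm{Reg}\lesssim N^2K\Big(\frac1{\Delta^2}+\frac N\Delta\Big)\log(NKT).$$

*Remark:* This matches Theorem 2 when $\Delta\le\min\{\Delta_0,1/N\}$ and $T$ is large.

## 6 LEVEL-FIRST EXPLORATION: WORST-CASE REGRET

To reach the rate of Theorem 1, we use the expensive probes to learn just one number beyond the capacities: the level of some nearly optimal allocation.

### 6.1 Notations and calculations

Fix $\delta\in[1/(2T),1/2]$ and run $\mathrm{Cap}(\delta)$. Define
$$\zeta=\sqrt L\,\delta+N\delta^2,\qquad\lambda_0=\sqrt N\delta,\qquad D=\lceil\log_2\sqrt L\rceil,\qquad\delta_\ell=2^{-\ell}\delta.$$
The optimal level is a slope at zero of $\lambda\mapsto\max_n(\eta(n)+\lambda z(n))$. We estimate this function through its Lagrangian dual, which is a sum over arms and can be subsampled.

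*6.1.1 Pessimistic arm values.* Imagine that the outcomes of $4^Ds$ fresh one-agent probes of each arm are drawn in advance. For $0\le\ell\le D$, let $\hat a_k^\ell$ and $\hat v_k^\ell$ be the sample net mean and sample variance of the first $4^\ell s$ outcomes. Put
$$f_k^\ell(j,\lambda)=(\rho+\lambda)\hat a_k^\ell j-\hat v_k^\ell j^2-2\delta_\ell\mathbf 1\{\ell<D\}\big((\rho+\lambda_0)\tau_kj+\tau_k^2j^2\big).$$
For prices $p=(p_0,p_H)\ge0$, let $p(k)=p_0+p_H\mathbf 1\{k\in\mathcal K^H\}$. For $x=(\lambda,p)$, let
$$\phi_k^\ell(x)=\max_{j\in\{0,\dots,b_k\}}\big(f_k^\ell(j,\lambda)-p(k)j\big).$$

*6.1.2 Subsampled dual.* Let $M=2\lceil C_0\iota\rceil+1$. Draw independent variables $I_{ik\ell}\sim\mathrm{Bernoulli}(4^{-\ell})$. For $i=1,\dots,M$, define
$$\hat\Phi_i(x)=Np_0+N^Hp_H+\sum_k\Big(\phi_k^0(x)+\sum_{\ell=1}^D4^\ell I_{ik\ell}\big(\phi_k^\ell(x)-\phi_k^{\ell-1}(x)\big)\Big).$$
The platform performs only the probes needed to evaluate these functions. Their expected number is at most $Ks(1+MD)\lesssim K\iota^3/\delta^2$.

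*6.1.3 Level estimate.* Take uniform grids $\Lambda\subset[-\lambda_0,\lambda_0]$ and $\Pi\subset[0,2(\rho+\lambda_0)]^2$, as coarse as possible subject to having mesh at most $\zeta/(NK)$ and containing zero and the endpoints. Let $\xi=C_2\iota\zeta$ and
$$\hat G(\lambda)=\min_{p\in\Pi}\max_{p'\in\Pi}\ \operatorname*{median}_{i\le M}\big(\hat\Phi_i(\lambda,p)-\hat\Phi_i(0,p')\big).$$
The estimate $\hat z$ is the midpoint of the interval
$$\mathcal I=\{y:\lambda y\le\hat G(\lambda)+\xi\text{ for all }\lambda\in\Lambda\}.$$

**Proposition 3.** *Let $\Xi=C_3\iota\zeta$ and $W=C_3\iota(1+\lambda_0)$. With probability $1-O(1/T)$, the conclusions of Proposition 2 hold and some $n^\dagger\in\mathcal B$ satisfies*
$$\eta(n^\dagger)\ge\eta^*-\Xi,\qquad|z(n^\dagger)-\hat z|\le W.$$

*Remark:* The platform does not yet know $n^\dagger$. Measuring every arm to the finest accuracy would take at least $KLs$ probes.

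### 6.2 Algorithm design

On $\mathcal B$, both $z$ and $\eta$ are linear in $\varphi(n)=(n_k,n_k^2)_{k\le K}$. If an allocation is played twice with revenues $V$ and $V'$, then
$$\frac{V+V'}2\qquad\text{and}\qquad\rho\,\frac{V+V'}2-\frac{(V-V')^2}2\tag{1}$$
are unbiased for its level and its value. Put
$$s_i=2^{i+1}K,\quad s^*=\frac{N^2KL}{\zeta^2},\quad\epsilon_i=C_4\sqrt{\frac{NKL\iota}{s_i}},\quad\omega_i=\sqrt N\epsilon_i+\epsilon_i^2.$$

> **Algorithm 2: Level-first exploration.** If $T<NK$, idle throughout. Otherwise:
> 1. Set $\delta=\frac12\min\{(N^2K/(\sqrt L\,T))^{1/3},(NK/T)^{1/4}\}$.
> 2. Run $\mathrm{Cap}(\delta)$, compute $\hat z$, and set $\mathcal S_1=\mathcal B$.
> 3. For epochs $i=1,2,\dots$, up to and including the first with $s_i\ge s^*$:
>    - Choose $s_i$ members of $\mathcal S_i$, with repetition, maximizing the determinant of $\sum\varphi\varphi^\top$ on the span of $\varphi(\mathcal S_i)$.
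>    - Play each twice. From (1), compute least-squares estimates $\hat z_i(\cdot)$ and $\hat\eta_i(\cdot)$.
>    - Let $\mathcal S_{i+1}$ contain those $n\in\mathcal S_i$ with $|\hat z_i(n)-\hat z|\le W+\epsilon_i$ and $\hat\eta_i(n)\ge\max_{\mathcal S_i}\hat\eta_i-2\omega_i-\Xi$.
> 4. Play one surviving allocation $\hat n$ until time $T$.

### 6.3 Regret upper bound

**Theorem 4.** *On every instance, Algorithm 2 has*
$$\mathrm{Reg}\lesssim\log^3(NKT)\cdot\min\big\{NT,\ N^{3/2}\sqrt{KT}+(N^2KL)^{1/3}T^{2/3}\big\}.$$

*Remark:* For $K\ge2N$, Theorems 1 and 4 give three regimes, up to logarithmic factors. The minimax regret is $NT$ until $T=NK$, then $N^{3/2}\sqrt{KT}$ until $T=N^3K$, and $NK^{1/3}T^{2/3}$ afterwards. For general $N$, the $T^{2/3}$ term dominates once $T\ge N^5K/L^2$.

## 7 CONCLUSIONS

For independent Gaussian arms with summed revenue and fixed $\rho$, we determined the minimax regret up to logarithmic factors when $K\ge2N$ or $T\ge N^5K/L^2$. In these regimes, unknown capacities and VIP restrictions cost at most logarithmic factors. We also found the optimal worst-case coefficient of $\log T$ for small gaps, up to a constant.

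Shorter horizons with $K<2N$ remain open, as does the dependence on $\rho$. Like the corresponding algorithm in [1], Algorithm 2 enumerates allocations, and we do not claim that it runs in polynomial time.

## REFERENCES

[1] Q. Shao, J. Ye, and J. C. S. Lui, "Risk-aware multi-agent multi-armed bandits," in *MobiHoc*, 2024.

[2] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," in *NeurIPS*, 2012.

[3] S. Vakili and Q. Zhao, "Risk-averse multi-armed bandit problems under mean-variance measure," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 6, 2016.

[4] J. Ji, R. Xu, and R. Zhu, "Risk-aware linear bandits: Theory and applications in smart order routing," arXiv:2208.02389.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[6] X. Wang, H. Xie, and J. C. S. Lui, "Multiple-play stochastic bandits with shareable finite-capacity arms," in *ICML*, 2022.

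[7] W. Kong, G. Valiant, and E. Brunskill, "Sublinear optimal policy value estimation in contextual bandits," in *AISTATS*, 2020.

[8] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," in *NeurIPS*, 2022.

[9] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, no. 3, 2008.

[10] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, vol. 63, no. 5, 2015.

[11] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *COLT*, 2019.

## APPENDIX

### A Proof of Proposition 1

Write $\bar y_t$ for the average of the first $t$ terms of a sequence. Welford's identity states that
$$\sum_t(y_t-\bar y_T)^2=\sum_{t\ge2}\tfrac{t-1}t(y_t-\bar y_{t-1})^2.$$
Applying it to $V_t$ and conditioning in each slot gives
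$$T\eta^*-\mathrm{MV}(\pi)=\mathbb E\sum_tg_t+S-\mathbb E\sum_t\frac{v_t}t,\qquad S=\mathbb E\sum_{t\ge2}\tfrac{t-1}t(z_t-\bar V_{t-1})^2.$$
Let $h=v_{\max}(1+\log T)$. This identity shows that no policy has value above $T\eta^*+h$. Always playing $n^*$ gives at least $T\eta^*$.

The differences $V_t-z_t$ are martingale differences, so $\mathbb E(\bar V_{t-1}-\bar z_{t-1})^2\le v_{\max}/(t-1)$. Apply Welford's identity to $z_t$, and use $(u+w)^2\le2u^2+2w^2$ in both directions. This yields
$$\tfrac12\mathbb E\sum_t(z_t-\bar z)^2-h\le S\le2\mathbb E\sum_t(z_t-\bar z)^2+2h.$$
Combining these bounds proves the claim. ∎

### B Proofs of Theorems 1 and 2

All instances below have $v_{\max}\lesssim N$, so
$$\mathrm{Reg}\ge\tfrac12\mathbb E\mathcal L-O(N\log T).\tag{2}$$
We use the chain rule, data processing and Pinsker's inequality for KL divergence [5]. For $v\ge v'>0$, the inequality $y-\log(1+y)\le y^2/2$ gives
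$$\mathrm{KL}\big(\mathcal N(z,v)\,\|\,\mathcal N(z,v')\big)\le\tfrac14(v/v'-1)^2.\tag{3}$$

**B.1 A testing lemma.** Consider the instances of Section 4.1, and let $d_t=4aN-z_t$. This is the same function of the action in all of them.

**Lemma 1.** *Let $1\le t_0\le T$, $0<Q\le t_0(aB)^2/16$ and $F=\{\sum_{t\le t_0}d_t^2>Q\}$. Then:*

*(a) For some $l$, the binary divergence satisfies $\mathrm{kl}(P_0(F),P_l(F))\lesssim\Delta^2Q/(qN^2)$.*

*(b) Under $P_0$, on $F$, $\mathcal L\ge\min\{Q/4,\ \frac12\Delta T\sqrt{Q/t_0}\}$.*

*(c) Under each $P_l$ with $l\ge1$, outside $F$, $\mathcal L\ge\min\{t_0(aB)^2/16,\ \Delta TB/2\}$.*

*Proof.* Suppose an action fills $u$ units of the base capacity and uses $i$ incumbents and $j$ challengers. Let $e=N-u-i-j\ge0$, and let $o\ge0$ be the payment in excess of $(u+i+j)/2$. Then $d=aj+4ae+o$. The marginal values in Table 1 give
$$g\ge\Delta j+\theta e+\rho o\ge\Delta d\ \text{ under }P_0,\qquad g\ge\Delta(B-j)\ge\Delta(B-d/a)\ \text{ under }P_l.\tag{4}$$

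If $j=0$, the observation has the same law in every instance. Otherwise let $y=u^2/N+i+j$. The revenue variance is at least $\theta y$ in every instance. By (3), the one-slot divergences from $P_0$ to $P_1,\dots,P_q$ sum to at most $(\Delta j/(\theta y))^2$.

If $e\le N/2$, then $y\ge(u^2+(i+j)^2)/N\ge N/8$, so $j/y\le8d/(aN)$. If $e>N/2$, then $j/y\le1\le d/(2aN)$. In both cases the sum of divergences is $O(\Delta^2d^2/N^2)$.

Stop the experiment at time $t_0$, or just before a slot that would push $\sum d_t^2$ above $Q$. The policy's random seed and the stopped observations determine whether $F$ occurs. Their $q$ divergences sum to $O(\Delta^2Q/N^2)$, which proves (a).

For (b), if $\bar d>\frac12\sqrt{Q/t_0}$, sum (4) over time. Otherwise the triangle inequality in $\mathbb R^{t_0}$ gives $\sum_{t\le t_0}(d_t-\bar d)^2\ge Q/4$.

For (c), if $\bar d<aB/2$, sum (4) over time. Otherwise the triangle inequality gives $\sum_{t\le t_0}(d_t-\bar d)^2\ge t_0(aB)^2/16$. ∎

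**B.2 The $T^{2/3}$ term.** Take $B=\min\{N,\lfloor(K-1)/2\rfloor\}$ and $q=\lfloor(K-1)/B\rfloor-1$. Then $B\asymp L$ and $qB\asymp K$. If $K\ge2N$, then $N-B\le1$, so all capacities equal one. For a small constant $\kappa$, set
$$\Delta=\kappa\min\{1,(qN^2/(BT))^{1/3}\},\qquad t_0=\lceil\Delta T/B\rceil,\qquad Q=t_0(aB)^2/16.$$
Since $Q\le B^2+\Delta TB$, the divergence in (a) is $O(\kappa^2+\kappa^3)\le1/2$. Hence $P_0(F)+P_l(F^c)\ge1/2$. Both (b) and (c) give loss $\gtrsim\Delta TB$, so some instance has
$$\mathbb E\mathcal L\gtrsim\min\{LT,(N^2KL)^{1/3}T^{2/3}\}.\tag{5}$$

**B.3 The $\sqrt T$ term.** Let $K\ge2N$ and $\Delta=\frac\theta5\min\{1,\sqrt{NK/T}\}$. For a set $S$ of at most $N$ arms, define $P_S$ as follows. Every arm has capacity one and net mean $3a$. The variance is $2\theta-\Delta$ on $S$ and $2\theta$ elsewhere.

If slot $t$ uses $j_t$ arms with excess payment $o_t$, let $d_t=3aN-z_t=3a(N-j_t)+o_t$. Then
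$$g_t=\rho d_t/3+\Delta\cdot\#\{\text{arms of }S\text{ unused in slot }t\}.$$
Call a slot *light* if $j_t<N/2$. Such a slot has $d_t\ge aN$. If more than $T/N$ slots are light, then $\mathcal L\gtrsim NT$. Indeed, either $\bar d\ge aN/2$ and $\sum g_t\gtrsim NT$, or each light slot has $(d_t-\bar d)^2\ge a^2N^2/4$.

Let $\pi'$ follow $\pi$, but idle forever as soon as $\pi$ is about to exceed $T/N$ light slots. Let $T_k$ be the number of slots in which $\pi'$ uses arm $k$. The previous paragraph shows that, on every sample path,
$$\mathcal L(\pi)\gtrsim\Delta\sum_{k\in S}(T-T_k).\tag{6}$$

Fix $S$ of size $\lceil N/2\rceil-1$. At least $3K/4\ge3N/2$ arms lie outside $S$. By (3), a slot using $j\ge1$ arms contributes at most $\Delta^2/(4\theta^2j)$ to $\sum_{k\notin S}\mathrm{KL}(P_S\|P_{S\cup\{k\}})$. An idle slot contributes nothing. Under $\pi'$ this sum is therefore at most $3\Delta^2T/(4\theta^2N)$, and its average term is at most $1/25$.

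Since $\sum_kT_k\le NT$, the average of $\mathbb E_ST_k$ over $k\notin S$ is at most $2T/3$. By Pinsker's inequality, the average of $\mathbb E_{S\cup\{k\}}T_k$ is at most $2T/3+T/\sqrt{50}<5T/6$.

Now average over $S$. The pair $(S\cup\{k\},k)$ is a uniform set of size $\lceil N/2\rceil$ together with a uniform member. By (6), some instance has
$$\mathbb E\mathcal L\gtrsim\Delta NT\asymp\min\{NT,N^{3/2}\sqrt{KT}\}.\tag{7}$$

*Proof of Theorem 1.* For (i), take the larger of (5) and (7), which is $\gtrsim NT^{2/3}$. For (ii), the condition $T\ge N^2K/L^2\ge N$ makes the second term in (5) the minimum, and makes it at least $NT^{1/3}$. In both cases the error in (2) is absorbed for $T\ge T_0$. ∎

*Proof of Theorem 2.* Take $B=1$ and $q=K-2$. Each of $P_0,\dots,P_q$ then has gap $\Delta$. Let $t_0=\lceil\sqrt T\rceil$ and $Q=\kappa qN^2\Delta^{-2}\log T$, with $\kappa$ small enough that the bound in (a) is at most $\frac18\log T$. Lemma 1 applies for large $T$.

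If $P_0(F)\ge1/2$, then (b) gives $\mathbb E_0\mathcal L\ge Q/8$ for large $T$. Otherwise,
$$\tfrac12\log\frac1{P_l(F^c)}-\log2\le\tfrac18\log T,$$
so $P_l(F^c)\ge T^{-1/4}/4$. Then (c) gives $\mathbb E_l\mathcal L\gtrsim T^{1/4}$, which eventually exceeds $Q$. For small $\Delta_0$, the error in (2) is at most $Q/32$. ∎

### C Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* By Gaussian and chi-square tail bounds, with the stated probability every arm satisfies
$$|\hat\mu_k-\mu_k|\le\delta\sigma_k,\qquad|\hat v_k-\sigma_k^2|\le\delta\sigma_k^2,\qquad|\hat U_k-m_k\mu_k|\le\delta m_k\sigma_k.$$
Drop the index $k$. We have $\sigma\le\tau\le2\sigma$, so $\hat\mu+2\delta\tau\in[\mu+\delta\sigma,\mu+5\delta\sigma]$. Hence the ratio defining $b$ is at most $m$. This gives $b\le m$, and clearly $b\sigma^2\le\max\{1,4\rho\}$.

Suppose $b<n^*$. Emptying the arm cannot improve $n^*$, so $n^*\sigma^2\le\rho a\le\rho\mu\le\rho$. Thus $\lfloor4\rho/\tau^2\rfloor\ge n^*$, and $b$ is at least the ratio.

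Put $\gamma=6\delta\sigma/\mu$. If $\gamma<1$, the ratio is at least $(1-\gamma)m\ge(1-\gamma)n^*$. Therefore $n^*-b\le\gamma n^*$, which also holds trivially if $\gamma\ge1$. Since $n^*-b\ge1$, we may square the right side:
$$\rho a(n^*-b)\le\rho\mu(\gamma n^*)^2=36\rho\delta^2n^*\frac{n^*\sigma^2}\mu\le36\rho^2\delta^2n^*.$$
Removing agents does not increase the variance, so summing over arms proves the last claim. ∎

On this event, for $1\le j\le b_k$,
$$\sigma_k+j\sigma_k^2\lesssim\min\{1,\sigma_k\sqrt j\}.\tag{8}$$

*Proof of Theorem 3.* We first record an exchange property of separable concave functions on $\mathcal B$. If $n'$ beats all its neighbors by more than $\kappa\ge0$, then it beats every other $n\in\mathcal B$ by more than $\kappa$.

To see this, split $n-n'$ into unit additions and removals. Pair additions with removals as far as possible within the VIP arms and within the other arms, and then across the two classes. Each pair or leftover unit is feasible when applied alone to $n'$, because it increases a constrained total only if that total is larger at $n$. By concavity, the overall change in the function is at most the sum of these separate changes.

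With probability at least $1-1/T$, the event above holds in every call to $\mathrm{Cap}$ that starts by time $T$. By (8), $\hat\eta$ then estimates every difference between neighbors within $O(\delta)$.

Suppose the algorithm commits. Then $\hat n$ beats every other member of $\mathcal B$ in true value by more than $72\rho^2N\delta^2$. If $b_k<n_k^*$ for some $k$, Proposition 2 gives $\rho a_k\le36\rho^2N\delta^2$. Both $n^*\wedge b$ and the allocation obtained from it by removing one agent from arm $k$ would then be within $72\rho^2N\delta^2$ of $\eta^*$. One of them differs from $\hat n$, a contradiction. Thus $n^*\in\mathcal B$ and $\hat n=n^*$.

Once $\delta+N\delta^2$ is a small enough multiple of $\Delta$, Proposition 2 forces $n^*\wedge b=n^*$. Then $n^*$ passes the test, and the exchange property for $\hat\eta$ gives $\hat n=n^*$.

We have $\Delta\le\rho+1$, by removing one agent from $n^*$, or adding one if $n^*=0$. The total number of probes is therefore $O(K\iota(\Delta^{-2}+N/\Delta))$. Replacing $\bar z$ by $z(n^*)$ can only increase $\mathcal L$. After this replacement each probe costs $O(N^2)$ and every other slot costs zero. The failure event adds $O(N^2)$ in expectation, and Proposition 1 completes the proof. ∎

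### D Proof of Proposition 3

Condition on the data of $\mathrm{Cap}$ and on all pre-drawn outcomes. With probability $1-O(1/T)$, Proposition 2 holds and
$$|\hat a_k^\ell-a_k|\le\delta_\ell\sigma_k,\qquad|\hat v_k^\ell-\sigma_k^2|\le\delta_\ell\sigma_k^2\qquad\text{for all }k,\ell.\tag{9}$$
Assume this. Only the variables $I_{ik\ell}$ remain random.

**Step 1: A surrogate instance and its dual.** Define $\tilde z$ and $\tilde\eta$ using the parameters $\tilde a_k=\hat a_k^D$ and $\tilde v_k=\hat v_k^D$. These satisfy $|\tilde a_k|\le2$ and $\tilde v_k\ge\sigma_k^2/2$. Let $n^\circ$ maximize $\tilde\eta$ on $\mathcal B$, let $z^\circ=\tilde z(n^\circ)$, and put
$$G(\lambda)=\max_{n\in\mathcal B}\big(\tilde\eta(n)+\lambda\tilde z(n)\big),\qquad\Gamma(\lambda)=G(\lambda)-G(0)-\lambda z^\circ\ge0.$$

Represent the $j$th place on arm $k$, for $j\le b_k$, by a variable $y_{kj}\in[0,1]$. Give it level $\tilde a_k$ and weight $w_{kj}=\rho\tilde a_k-(2j-1)\tilde v_k$. The two constraints in $\mathcal A$ are nested, so they define an integral polytope $\mathcal P$.

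The weights decrease in $j$, so $G(\lambda)=\max_{y\in\mathcal P}(w\cdot y+\lambda\tilde a\cdot y)$. Linear programming duality gives
$$G(\lambda)=\min_{p\ge0}\Phi(\lambda,p),\qquad\Phi(x)=Np_0+N^Hp_H+\sum_k\phi_k^D(x).$$
For $|\lambda|\le\lambda_0$, prices above $2(\rho+\lambda_0)$ are unnecessary, since no coefficient exceeds this number.

Fix $x=(\lambda,p)$. Write $\psi_k(j)=f_k^D(j,\lambda)-p(k)j$ and $E_k=\phi_k^D(x)-\psi_k(n_k^\circ)\ge0$. Feasibility of $n^\circ$ gives
$$\mathcal E(x):=\Phi(x)-G(0)-\lambda z^\circ\ge\sum_kE_k.\tag{10}$$
The function $\mathcal E$ is $O(NK)$-Lipschitz, so
$$\min_{p\in\Pi}\mathcal E(\lambda,p)\le\Gamma(\lambda)+O(\zeta).\tag{11}$$

Let $i$ maximize $\psi_k$ on $\{0,\dots,b_k\}$. Successive differences of $\psi_k$ decrease by $2\tilde v_k\ge\sigma_k^2$. Together with (8) and $b_k\le N$, this gives, for $0\le j\le b_k$,
$$\psi_k(i)-\psi_k(j)\ge\tfrac12\sigma_k^2(|i-j|-1)_+^2,\tag{12}$$
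$$|i-j|(\sigma_k+b_k\sigma_k^2)\lesssim1+\sqrt{N(\psi_k(i)-\psi_k(j))}.\tag{13}$$

**Step 2: The variance bound.** We claim that there are numbers $\beta_{k\ell}$, independent of $x$, such that $R_k^\ell(x)=\phi_k^D(x)-\phi_k^\ell(x)-\beta_{k\ell}$ satisfies
$$\sum_kR_k^\ell(x)^2\lesssim4^{-\ell}\big(\zeta^2+\zeta\mathcal E(x)\big)\qquad(|\lambda|\le\lambda_0).\tag{14}$$
For $\ell=D$, take $\beta_{k\ell}=0$. For $\ell<D$, drop the index $k$ and write $n=n_k^\circ$. By (9) and the pessimistic correction,
$$f^D(j,\lambda)-f^\ell(j,\lambda)=e(j)+\alpha j,\qquad e(j)=e_1j+e_2j^2,$$
where
$$0\le e_1\le6\rho\delta_\ell\sigma,\qquad0\le e_2\le10\delta_\ell\sigma^2,\qquad0\le\alpha\le6\lambda_0\delta_\ell\sigma.$$
Here $\alpha$ collects the terms containing $\lambda$ or $\lambda_0$, so $e$ does not depend on $x$. Take $\beta_{k\ell}=e(n)$.

Evaluating the maximum in $\phi^\ell$ at $i$ gives $R\le e(i)-e(n)+\alpha i$. By (12) and $n\sigma^2\lesssim1$, we have $\sigma i\lesssim\sqrt{n+1}+\sqrt E$. Using (13) and $\lambda_0\le\sqrt N$, we obtain
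$$R\lesssim\delta_\ell\big(1+\lambda_0\sqrt{n+1}+\sqrt{NE}\big).\tag{15}$$

*Arms with $n\ge1$.* Let $\gamma=e'(n)$, which is $O(\delta_\ell\min\{1,\sigma\sqrt n\})$ by (8). Since $\alpha\ge0$ and $e(n)-e(j)\le\gamma|n-j|$, inequalities (12) and (13) give
$$-R\le\max_j\big(\psi(j)-\psi(i)+\gamma|n-j|\big)\le\gamma(|n-i|+1)+\frac{\gamma^2}{2\sigma^2}\lesssim\delta_\ell(1+\sqrt{NE})+\delta_\ell^2n.$$
Since $\delta_\ell n\le\lambda_0\sqrt n$, the bound (15) holds for $|R|$. There are at most $L$ such arms. By (10), their total contribution is at most a constant times
$$\delta_\ell^2(L+\lambda_0^2N+N\mathcal E)\le4^{-\ell}(\zeta^2+\zeta\mathcal E).$$

*Arms with $n=0$.* Pessimism gives $0\le\phi^\ell\le\phi^D=E$, so $0\le R\le E$. Combining this with (15),
$$R^2\lesssim\delta_\ell(1+\lambda_0)E+\delta_\ell^2NE\lesssim4^{-\ell}\zeta E.$$
The last step uses $2^\ell\le2\sqrt L$ and $\sqrt L\delta(1+\lambda_0)\le\zeta$. Summing and using (10) proves (14).

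**Step 3: Accuracy of $\hat G$.** Each difference $\hat\Phi_i(x)-\hat\Phi_i(x')$ is unbiased for $\Phi(x)-\Phi(x')$. The numbers $\beta_{k\ell}$ cancel in it. Since $\mathrm{Var}(4^\ell I_{ik\ell})\le4^\ell$, inequality (14) bounds its variance by
$$O\big(D(\zeta^2+\zeta\mathcal E(x)+\zeta\mathcal E(x'))\big).$$
By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$\tfrac12\big(\mathcal E(x)+\mathcal E(x')\big)+O(\iota\zeta).$$
The median violates this bound with probability at most $e^{-M/8}$. The grids have size polynomial in $NKT$, so the bound holds for all grid pairs with probability $1-O(1/T)$.

For $x=(\lambda,p)$ and $x'=(0,p')$, the true difference is $\lambda z^\circ+\mathcal E(x)-\mathcal E(x')$. Using $\mathcal E\ge0$, (11) and $\Gamma(0)=0$, we conclude that
$$-\xi\le\hat G(\lambda)-\lambda z^\circ\le2\Gamma(\lambda)+\xi\qquad(\lambda\in\Lambda).\tag{16}$$

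**Step 4: The midpoint removes the factor two.** By (16), $z^\circ\in\mathcal I$. The interval is bounded because $\pm\lambda_0\in\Lambda$. It therefore also contains the reflected point $2\hat z-z^\circ$. Applying (16) to that point gives
$$\lambda(\hat z-z^\circ)\le\Gamma(\lambda)+\xi\qquad(\lambda\in\Lambda).$$
Rounding $\lambda$ away from zero extends this to all $|\lambda|\le\lambda_0$ with an extra $O(\zeta)$, since $\Gamma$ is nonnegative and $O(N)$-Lipschitz. By the minimax theorem,
$$\max_{y\in\mathcal P}\big(w\cdot y-\lambda_0|\tilde a\cdot y-\hat z|\big)=\min_{|\lambda|\le\lambda_0}\big(G(\lambda)-\lambda\hat z\big)\ge G(0)-O(\xi).$$
Since $w\cdot y\le G(0)$ on $\mathcal P$, a maximizer has weight at least $G(0)-O(\xi)$ and level within $O(\xi/\lambda_0)$ of $\hat z$.

Intersect $\mathcal P$ with the hyperplane of that level, and take a vertex of maximum weight. Besides the box constraints there are only three constraints, so this vertex has at most three fractional coordinates. It is a convex combination of integral points of $\mathcal P$ that agree with it on all other coordinates. One of these has at least the same weight, and its level differs by at most 6.

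Moving the chosen places to the front on each arm does not lower the weight. We obtain $n^\dagger\in\mathcal B$ with
$$\tilde\eta(n^\dagger)\ge G(0)-O(\xi),\qquad|\tilde z(n^\dagger)-\hat z|\lesssim1+\xi/\lambda_0\lesssim\iota(1+\lambda_0).\tag{17}$$

**Step 5: Return to the true instance.** For $n\in\mathcal B$, let $u(n)=G(0)-\tilde\eta(n)$. Take $\lambda=0$ and an optimal dual price. By complementary slackness, $n_k^\circ$ maximizes $\psi_k$, and $\sum_k(\psi_k(n_k^\circ)-\psi_k(n_k))\le u(n)$.

The allocations $n$ and $n^\circ$ differ on at most $2L$ arms, and $\delta_D\le\delta/\sqrt L$. By (9), (13) and Cauchy–Schwarz,
$$|\eta(n^\circ)-\eta(n)-u(n)|\lesssim\delta_D\big(L+\sqrt{NL\,u(n)}\big)\le\zeta+\sqrt{\zeta u(n)}.$$
It follows that $\max_{\mathcal B}\eta\le\eta(n^\circ)+O(\zeta)$ and $\eta(n^\dagger)\ge\eta(n^\circ)-O(\xi)$. Proposition 2 now gives $\eta(n^\dagger)\ge\eta^*-O(\xi)$.

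Finally,
$$|\tilde z(n^\dagger)-z(n^\dagger)|\le\delta_D\sum_k\sigma_kn_k^\dagger\lesssim\delta_D\sqrt{LN}\le\lambda_0.$$
Together with (17), this proves the proposition. ∎

### E Proof of Theorem 4

If $T<NK$, idling has regret at most $\rho NT$, as required. Assume $T\ge NK$. Then $\delta\in[1/(2T),1/2]$, $\zeta\le N$ and $s^*\ge K$. For the analysis, let the algorithm run past $T$ if needed, until $\hat n$ is defined.

**Confidence bounds.** We use the standard exchange argument for determinant-maximizing designs (see [11]). Let $A$ be the design matrix of epoch $i$, on a span of dimension $d\le2K$. The case $d=0$ is trivial.

Some design point $u$ has $u^\top A^{-1}u\le d/s_i$. Replacing it by any $\varphi\in\varphi(\mathcal S_i)$ multiplies the determinant by at least $(1-d/s_i)(1+\varphi^\top A^{-1}\varphi)$. This factor is at most one, so $\varphi^\top A^{-1}\varphi\le4K/s_i$.

Each prediction error is thus a weighted sum of independent centered noises. Both the sum of squared weights and the largest absolute weight are at most $4K/s_i$.

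Every allocation in $\mathcal B$ has variance $O(N)$, because $b_k\sigma_k^2\lesssim1$. The first noise in (1) is therefore Gaussian with variance $O(N)$, and the second has sub-exponential norm $O(N)$. Moreover, $\log|\mathcal B|\le\log\binom{N+K}K\lesssim L\iota$, and there are $O(\iota)$ epochs. Gaussian tails, Bernstein's inequality and a union bound give, with probability $1-O(1/T)$,
$$|\hat z_i(n)-z(n)|\le\epsilon_i,\qquad|\hat\eta_i(n)-\eta(n)|\le\omega_i\qquad\text{for all }i\text{ and }n\in\mathcal S_i.$$

**Survivors.** On this event and that of Proposition 3, $n^\dagger$ passes every test. Every $n\in\mathcal S_{i+1}$ therefore satisfies
$$|z(n)-\hat z|\le W+2\epsilon_i,\qquad\eta^*-\eta(n)\le2\Xi+4\omega_i.\tag{18}$$
In the last epoch, $\epsilon_i\lesssim\zeta\sqrt{\iota/N}\lesssim W$ and $\omega_i\lesssim\iota\zeta$. Hence $|z(\hat n)-\hat z|\lesssim W$ and $\eta^*-\eta(\hat n)\lesssim\iota\zeta$.

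**Summing the loss.** We have
$$\mathcal L\le\sum_{t\le T}\big(g_t+(z_t-z(\hat n))^2\big).$$
Every term is nonnegative, so counting learning slots beyond $T$ only increases the bound. Put $Y=N^2K/\delta^2$. The inequalities $\zeta\ge N\delta^2$ and $\zeta\ge\sqrt L\delta(1+\lambda_0)$ give
$$s^*\zeta\le Y,\qquad s^*(1+\lambda_0)^2\le Y.$$

- Probes and the first epoch cost $O(N^2)$ per slot. Their expected total is $O(\iota^3Y)$.
- By (18), a slot in epoch $i+1$ costs $O(\Xi+W^2+\omega_i)$. We have $\sum_is_i\lesssim s^*$ and $\sum_is_i\omega_i\lesssim\sqrt\iota\,s^*\zeta+\iota^2NKL$. These epochs therefore cost $O(\iota^2Y)$.
- Playing $\hat n$ costs $O(\iota T\zeta)$.
- The failure events add $O(N^2)$ in expectation, since always $\mathcal L\lesssim N^2T$.

By Proposition 1,
$$\mathrm{Reg}\lesssim\iota^3\Big(\frac{N^2K}{\delta^2}+T\sqrt L\,\delta+TN\delta^2\Big)\lesssim\iota^3\Big(N^{3/2}\sqrt{KT}+(N^2KL)^{1/3}T^{2/3}\Big).$$
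For $T\ge NK$, both terms in the last parenthesis are at most $NT$. This proves the theorem. ∎
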